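\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs,enumitem}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{thmsimple}{Theorem 1 (simplified)}
\newtheorem*{thmcomplete}{Theorem 1 (complete)}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{axiom}{Axiom}
\newtheorem*{axiomprime}{Axiom 3$'$}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ii}{\mathbb{I}}
\newcommand{\Xx}{\mathbb{X}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Cost}{\mathcal{L}}
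\newcommand{\Crit}{\mathscr{C}}
\newcommand{\Pp}{\mathscr{P}}
\newcommand{\Cc}{\mathfrak{c}}
\newcommand{\e}{\varepsilon}
\newcommand{\weak}{\rightharpoonup}
\newcommand{\diff}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}

\title[A short construction of balanced quasistatic evolutions]{A short construction of balanced quasistatic evolutions of critical points in metric spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Balanced quasistatic evolutions describe systems that follow the critical points of a time-dependent energy and dissipate only when they jump. Almi, Fornasier, Klemenc and Scagliotti obtained them in metric spaces, allowing degenerate critical points, as limits of a scheme that advances the energy and relaxes the state in turn. We give a short, self-contained proof of their main theorem. Time and energy are continuous coordinates on the limit of the discrete graphs, once critical components are collapsed, so the limit curve is read off from its energy. The stability in time of the transition costs follows from covering a real interval, with no surgery on trajectories. Finally, a single one-sided estimate identifies the power and shows that the dissipation is purely atomic. These last two conclusions are obtained under weaker hypotheses than in the original theorem.
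\end{abstract}

\maketitle

\section{Introduction}

A system that is loaded much more slowly than it relaxes stays at equilibrium, except at the instants when its equilibrium is lost and it jumps to another one. If the states form a metric space $(\Xx,d)$ and the energy is $E\colon[0,T]\times\Xx\to\R$, such a motion is modeled by a curve of critical points of $E_t$. The curve is \emph{balanced} if energy is dissipated only at the jumps, each of which dissipates exactly the cost $c_t$ of the transition between its endpoints.

In \cite{AFKS}, S.~Almi, M.~Fornasier, J.~Klemenc and A.~Scagliotti construct these curves from piecewise constant evolutions $\eta^\delta$: the state is held fixed for a time $\delta$, and is then sent to a critical point by a \emph{transition rule} $\bar\omega_t$, which is only required to obey some axioms. Since critical points may form continua, the limit $\delta\to0$ is taken in the quotient $q\colon[0,T]\times\Xx\to\X$ that collapses each component of the critical set of each $E_t$. The purpose of this paper is to give a simpler proof of their main theorem. We state it first in a reduced form, in which hats denote the maps induced on equivalence classes.

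\begin{thmsimple}
Let Assumptions~\ref{ass:space}--\ref{ass:loj} hold, and let the transition rule satisfy Axioms~\ref{ax:critical} and~3\/$'$ with an action $c_t$. Every positive vanishing sequence $(\delta_n)_n$ has a subsequence along which $q(t,\eta^{\delta_n}(t))\to\hat\eta(t)$ for all $t\in[0,T]$, where:
\begin{itemize}
\item Each class $\hat\eta(t)$ consists of critical points.
\item The curve $\hat\eta$ has one-sided limits $\hat\eta^\pm$ and is continuous outside a countable set $J$.
\item For $0\le s\le t\le T$, and for any choice of representatives $(r,x(r))\in\hat\eta(r)$,
\[
\hat E(\hat\eta^+(t))-\hat E(\hat\eta^-(s))
=\int_s^t\partial_tE_r(x(r))\diff r-\sum_{r\in J\cap[s,t]}\hat c_r\big(\hat\eta^-(r),\hat\eta^+(r)\big).
\]
\end{itemize}
\end{thmsimple}

The complete statement, at the end of Section~\ref{sec:actions}, contains all nine items of \cite[Theorem~1 (complete)]{AFKS}. It includes the assertion that Axiom~3$'$ holds for every rule compatible with an action \emph{generated by curves}. The proof departs from the original one in three places.

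The first is compactness. In \cite[Theorem~3.9]{AFKS} the limit is built on a countable dense set of times, and separate diagonal arguments give its extension, the convergence at the remaining times, and the one-sided limits. We consider instead the Hausdorff limit $\G$ of the graphs of $\eta^{\delta_n}$. The axioms make the map $\Phi=(\text{time},\text{energy})$ injective on the compact set $q(\G)$, hence a homeomorphism onto its image. If $e$ is the limit of the discrete energies, the evolution is
\begin{equation}\label{eq:formula}
\hat\eta(t)=\Phi^{-1}\big(t,e(t)\big),
\end{equation}
and it inherits its properties from the real function $e$.

The second is Axiom~3$'$, an approximate triangle inequality for costs taken at nearby times. In \cite[Lemma~4.8]{AFKS} it is proved by cutting a trajectory at inductively chosen entry and exit points and inserting shortcuts through the critical components. We leave the trajectory as it is and follow a real number along it, the optimal cost from its starting point. Near the critical set this number is close to one of finitely many values, so essentially all of its range must be traversed away from the critical set. There, a small change of time has a small relative effect on the cost.

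The third is the identification of the two terms in the energy balance. In \cite{AFKS} the power is identified under a two-sided inequality of {\L}ojasiewicz type, and the dissipation is shown to be atomic under a different group of three hypotheses. We derive both facts from Lemma~\ref{lem:onesided}, which requires only the one-sided Assumption~\ref{ass:loj}.

\subsection{Related work}
Evolutions of critical points were obtained as vanishing viscosity limits by C.~Zanini \cite{Zanini} under transversality conditions, and by V.~Agostiniani and R.~Rossi \cite{AR} for isolated critical points. The compactness proof of \cite{AFKS} is modeled on the latter paper. G.~Scilla and F.~Solombrino \cite{SS} treated minimizing movements, and their proof of atomicity by Dini derivatives, adapted in \cite[Appendix~A]{AFKS}, is the origin of our appendix. The separation of the two time scales goes back to \cite{ACFS}.

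More recently, V.~Agostiniani, R.~Rossi and G.~Savar\'e \cite{ARS} studied the vanishing viscosity limit in Hilbert spaces, assuming that the critical values of each $E_t$ form a null set. They pass to the limit in the graphs and select a solution from the limit set, and they obtain atomicity when the critical set is countably rectifiable. Their theorems concern gradient flows rather than abstract transition rules, but the use of limit graphs in this problem is due to them. The point made here is that, in the quotient $\X$, the selection reduces to inverting a homeomorphism.

Two further ideas have precedents. The comparison with a line of intermediate slope in Lemma~\ref{lem:countable} appears, under two-sided inequalities, in \cite[Theorem~5.1]{FKS} and \cite[Lemma~3.11]{AFKS}; we combine it with the classical way of counting strict local extrema. In Proposition~\ref{prop:curves}, the distinction between cheap and expensive points comes from \cite{AFKS}, while exploiting the smallness of a set of critical values is an argument of Sard type, familiar from weak KAM theory \cite{FFR,Sor}.

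The framework and the theorem belong to \cite{AFKS}, and the elementary steps (the energy estimates and Lemma~\ref{lem:cost}) follow the same reasoning as there. No result of the papers discussed above is used in the proof of Theorem~1. We do not revisit the three examples of transition rules in \cite[Section~5]{AFKS}, which are not part of the theorem.

\subsection{Plan of the Paper}
Section~\ref{sec:assumptions} fixes the setting. In Section~\ref{sec:construction} we construct the limit curve and identify the power. In Section~\ref{sec:actions} we compute the jumps, verify Axiom~3$'$ for actions generated by curves, and assemble the complete theorem. Appendix~\ref{app:atomic} shows that the dissipation is purely atomic.

\section{Notations and Assumptions}\label{sec:assumptions}

Assumptions, axioms and definitions are numbered as in \cite{AFKS}. \emph{Assumptions~\ref{ass:space}--\ref{ass:components} are in force throughout the paper.} Countable sets may be finite.

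\begin{assumption}\label{ass:space}
The metric space $(\Xx,d)$ is locally compact.
\end{assumption}

\begin{assumption}\label{ass:regular}
The energy $E$, its time derivative $\partial_tE$, and its slope
\[
|\partial E_t|(x)\coloneqq\limsup_{y\to x}\frac{(E_t(x)-E_t(y))^+}{d(x,y)}
\]
are continuous real functions on $[0,T]\times\Xx$.
\end{assumption}

\begin{assumption}\label{ass:power}
For some $C_1,C_2>0$ we have $|\partial_tE|\le C_1E+C_2$ on $[0,T]\times\Xx$.
\end{assumption}

\begin{assumption}\label{ass:coercive}
The function $x\mapsto\sup_{t\in[0,T]}|E_t(x)|$ has compact sublevel sets.
\end{assumption}

We write $\Crit_t\coloneqq\{x\mid|\partial E_t|(x)=0\}$ and $\Crit\coloneqq\{(t,x)\mid x\in\Crit_t\}$. These sets are closed.

\begin{assumption}\label{ass:components}
Each $\Crit_t$ is a disjoint union of well-separated compact sets. Each of them is connected by rectifiable paths, and $E_t$ is constant on it.
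\end{assumption}

From the separation we only use that each of these sets has positive distance from the union of the others. They are therefore both the connected and the path-connected components of $\Crit_t$, and a compact set meets finitely many of them. The next hypothesis is used only where it is mentioned.

\begin{assumption}\label{ass:loj}
For each $(t,x)\in\Crit$ there is a function $\e_x\ge0$ with $\lim_{\rho\to0^+}\e_x(\rho)=\e_x(0)=0$ such that, for all $y$ in a neighborhood of $x$,
\begin{equation}\label{eq:loj}
E_t(y)-E_t(x)\ge-\e_x(d(x,y))\,|\partial E_t|(y).
\end{equation}
In addition, $|\partial E_t|(y)$ is Lipschitz in $t$, locally uniformly in $y$.
\end{assumption}

\begin{remark}\label{rmk:others}
Three more hypotheses occur in \cite{AFKS}. Assumption~6$'$ strengthens \eqref{eq:loj} to $|E_t(y)-E_t(x)|\le\e_x(d(x,y))|\partial E_t|(y)$. Assumption~7 asks that $\Xx$ be a path space and that the slope be Lipschitz in space. Assumption~8 asks that $\partial_tE$ induce a continuous function $\partial_t\hat E$ on the quotient $\X$ defined below. We need none of them, except that the last one gives a meaning to the symbol $\partial_t\hat E$.
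\end{remark}

Let $\X$ be the space obtained from $[0,T]\times\Xx$ by collapsing $\{t\}\times A$ to a point for every $t$ and every component $A$ of $\Crit_t$. It carries the quotient topology, and $q$ denotes the projection. Time and energy are constant on the classes, so they induce continuous functions on $\X$; the second one is denoted by $\hat E$. The following fact serves only to make limits in $\X$ unique.

\begin{lemma}
The space $\X$ is Hausdorff.
\end{lemma}

\begin{proof}
Classes at different times are separated by the time function. Consider then a class $\{t\}\times A$ and a point $(t,y)$ outside it. For small $\rho\in(0,\dist(y,A))$, the set $\{\dist(\cdot,A)=\rho\}$ is compact and misses $\Crit_t$. Hence it misses $\Crit_s$ for all $s$ in a relatively open interval $I\ni t$. Since classes are connected, the disjoint open sets $I\times\{\dist(\cdot,A)<\rho\}$ and $I\times\{\dist(\cdot,A)>\rho\}$ are unions of classes, and their images separate the two given ones.
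\end{proof}

\section{Discrete quasistatic evolutions: construction of the limit}\label{sec:construction}

\begin{definition}[Discrete quasistatic evolution]
A \emph{transition rule} is a family of maps $\bar\omega_t\colon\Xx\to\Xx$, $t\in[0,T]$. Fix $x_0\in\Crit_0$. For $\delta>0$ let $M\coloneqq\lceil T/\delta\rceil-1$, and put $w_0\coloneqq x_0$ and $w_j\coloneqq\bar\omega_{j\delta}(w_{j-1})$ for $1\le j\le M$. The \emph{discrete quasistatic evolution} $\eta^\delta$ equals $w_j$ on $[j\delta,(j+1)\delta)$ for $j<M$, and $w_M$ on $[M\delta,T]$.
\end{definition}

\subsection{Energy balance}
Let $\mu^\delta$ be the measure that gives mass $E_{j\delta}(w_{j-1})-E_{j\delta}(w_j)$ to each update time $j\delta$, $1\le j\le M$, and let $\D^\delta(t)\coloneqq\partial_tE_t(\eta^\delta(t))$. Integrating between consecutive updates, we find
\begin{equation}\label{eq:discrete}
E_t(\eta^\delta(t))-E_s(\eta^\delta(s))=\int_s^t\D^\delta(r)\diff r-\mu^\delta((s,t]),\qquad 0\le s\le t\le T.
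\end{equation}
The first axiom makes $\mu^\delta$ non-negative.

\begin{axiom}\label{ax:decrease}
$E_t(\bar\omega_t(x))\le E_t(x)$ for all $t$ and $x$.
\end{axiom}

\begin{proposition}\label{prop:energy}
Let Axiom~\ref{ax:decrease} hold. Then all the curves $\eta^\delta$ take values in one compact set $K_0$, and $\|\D^\delta\|_\infty$ and $\mu^\delta([0,T])$ are bounded uniformly in $\delta$. Every positive vanishing sequence has a decreasing subsequence $(\delta_n)_n$ along which
\begin{equation}\label{eq:conv}
\mu^{\delta_n}\weak^*\bar\mu,\qquad \D^{\delta_n}\weak^*\D\ \text{ in }L^\infty,\qquad E_t(\eta^{\delta_n}(t))\to e(t)\ \text{ for all }t\in[0,T].
\end{equation}
Moreover, there is a non-decreasing function $m$ such that, for $0\le s\le t\le T$,
\begin{equation}\label{eq:scalar}
e(t)=E_0(x_0)+\int_0^t\D(r)\diff r-m(t),\qquad \bar\mu([s,t])=m^+(t)-m^-(s).
\end{equation}
\end{proposition}

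Here and below, $f^\pm$ are the one-sided limits of a map $f$ defined on $[0,T]$, with the conventions $f^-(0)\coloneqq f(0)$ and $f^+(T)\coloneqq f(T)$.

\begin{proof}
The function $H\coloneqq E+C_2/C_1$ satisfies $|\partial_tH|\le C_1H$. Hence $0\le H_s\le\exp(C_1T)H_t$ for all $s,t$ and, by Axiom~\ref{ax:decrease}, $\exp(-C_1t)H_t(\eta^\delta(t))$ is non-increasing. Thus $0\le H_s(\eta^\delta(t))\le\exp(2C_1T)H_0(x_0)$, and Assumption~\ref{ass:coercive} provides $K_0$. The bound on $\D^\delta$ follows by continuity, and the bound on $\mu^\delta$ from \eqref{eq:discrete}.

By weak-$*$ compactness and Helly's selection theorem, along a subsequence $\D^{\delta_n}\weak^*\D$ and the non-decreasing functions $t\mapsto\mu^{\delta_n}([0,t])$ converge everywhere to some $m$, with $m(0)=0$. The measures then converge weakly-$*$ to the Stieltjes measure $\bar\mu$ of $m$. It remains to pass to the limit in \eqref{eq:discrete} with $s=0$.
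\end{proof}

We denote by $J$ the countable set of atoms of $\bar\mu$. By \eqref{eq:scalar}, $e$ has one-sided limits everywhere, and $J$ is its set of discontinuities.

\subsection{Recovering the limit curve from its energy}

\begin{axiom}\label{ax:critical}
$\bar\omega_t(x)\in\Crit_t$ for all $t$ and $x$.
\end{axiom}

Under this axiom, $\eta^\delta(t)\in\Crit_s$ for some $s$ with $|s-t|\le\delta$. Since $\Crit$ is closed,
\begin{equation}\label{eq:critical}
\delta_n\to0\ \text{ and }\ (t_n,\eta^{\delta_n}(t_n))\to(t,x)\quad\Longrightarrow\quad x\in\Crit_t.
\end{equation}

\begin{axiom}\label{ax:separate}
Let $(\delta_n)_n$ be any decreasing vanishing sequence along which \eqref{eq:conv} holds, and suppose that
\begin{equation}\label{eq:pair}
t_1^n\le t_2^n,\qquad (t_1^n,\eta^{\delta_n}(t_1^n))\to(t,x_1),\qquad (t_2^n,\eta^{\delta_n}(t_2^n))\to(t,x_2).
\end{equation}
If $x_1$ and $x_2$ lie in different components of $\Crit_t$, then $\bar\mu(\{t\})>0$ and $E_t(x_1)>E_t(x_2)$.
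\end{axiom}

For the rest of this section we assume Axioms~\ref{ax:decrease}--\ref{ax:separate} and take $(\delta_n)_n$ as in Proposition~\ref{prop:energy}. By Blaschke's theorem \cite[Theorem~7.3.8]{BBI}, the non-empty closed subsets of a compact metric space form a compact space for the Hausdorff distance. After one more extraction, the closures of the graphs of $\eta^{\delta_n}$ thus converge to a compact set $\G\subset[0,T]\times K_0$. Every point of $\G$ is the limit of a sequence $(t_n,\eta^{\delta_n}(t_n))_n$, and every cluster point of such a sequence lies in $\G$. By \eqref{eq:critical}, $\G\subset\Crit$.

\begin{lemma}\label{lem:embedding}
The map $\Phi\colon q(\G)\to\R^2$, $\Phi(q(t,x))\coloneqq(t,E_t(x))$, is a homeomorphism onto a compact set $\Sigma$.
\end{lemma}

\begin{proof}
Since $\Phi$ is continuous and $q(\G)$ is compact, it suffices to prove injectivity. Let $(t,x_1),(t,x_2)\in\G$ have the same energy, and approximate both by points of the graphs. After passing to a subsequence and possibly exchanging the indices, we have \eqref{eq:pair}. By Axiom~\ref{ax:separate}, $x_1$ and $x_2$ lie in the same component of $\Crit_t$.
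\end{proof}

\begin{theorem}\label{thm:limit}
Formula \eqref{eq:formula} defines a curve $\hat\eta\colon[0,T]\to q(\G)\subset q(\Crit)$, and $q(t,\eta^{\delta_n}(t))\to\hat\eta(t)$ for every $t$. The curve has one-sided limits in $q(\G)$, it is continuous exactly at the points outside $J$, and
\begin{equation}\label{eq:balance}
\hat E(\hat\eta^+(t))-\hat E(\hat\eta^-(s))=\int_s^t\D(r)\diff r-\bar\mu([s,t]),\qquad 0\le s\le t\le T.
\end{equation}
\end{theorem}

\begin{proof}
Fix $t$. Every subsequence of $(\eta^{\delta_n}(t))_n$ has a cluster point $x\in K_0$, and any such point satisfies $(t,x)\in\G$ and $E_t(x)=e(t)$. Therefore $(t,e(t))\in\Sigma$ and $q(t,x)=\Phi^{-1}(t,e(t))$. As $q$ is continuous, this proves the first assertion. Since $\Sigma$ is closed and $\Phi$ is a homeomorphism, $\hat\eta$ has the one-sided limits $\hat\eta^\pm(t)=\Phi^{-1}(t,e^\pm(t))$ and the same points of continuity as $e$. Now \eqref{eq:balance} follows from \eqref{eq:scalar}.
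\end{proof}

\subsection{Identifying the power}
We next relate $\D$ to $\hat\eta$. Assumption~\ref{ass:loj} enters the proofs only through the following estimate.

\begin{lemma}\label{lem:onesided}
Let Assumption~\ref{ass:loj} hold and let $(t,x)\in\Crit$. As $(s,y)\to(t,x)$ within $\Crit$,
\[
E_s(y)-E_t(x)\ge\partial_tE_t(x)\,(s-t)-o(1)\,|s-t|.
\]
\end{lemma}

\begin{proof}
Since $|\partial E_s|(y)=0$, we have $|\partial E_t|(y)=O(|s-t|)$, and \eqref{eq:loj} gives $E_t(y)-E_t(x)\ge-o(1)|s-t|$. By the continuity of $\partial_tE$, we also have $E_s(y)-E_t(y)=(\partial_tE_t(x)+o(1))(s-t)$. The claim is the sum of these two relations.
\end{proof}

\begin{lemma}\label{lem:countable}
Under Assumption~\ref{ass:loj}, the following set is countable:
\[
N\coloneqq\{t\mid\text{there are }x,y\in\Crit_t\text{ with }E_t(x)=E_t(y)\text{ and }\partial_tE_t(x)>\partial_tE_t(y)\}.
\]
\end{lemma}

\begin{proof}
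By Assumption~\ref{ass:coercive}, the metric space $[0,T]\times\Xx$ is $\sigma$-compact, so it has a countable base. For $t\in N$, choose $x_t,y_t$ as in the definition of $N$, call $v_t$ their common energy, and take a rational $\lambda$ with $\partial_tE_t(y_t)<\lambda<\partial_tE_t(x_t)$. Lemma~\ref{lem:onesided} gives basic open sets $U\ni(t,x_t)$ and $V\ni(t,y_t)$ such that
\begin{equation}\label{eq:corner}
E_s(z)-\lambda s>v_t-\lambda t\qquad\text{whenever}\quad
\begin{cases}(s,z)\in\Crit\cap U\text{ and }s>t,\text{ or}\\ (s,z)\in\Crit\cap V\text{ and }s<t.\end{cases}
\end{equation}
Suppose that two instants $t<t'$ of $N$ receive the same triple $(\lambda,U,V)$. Then \eqref{eq:corner} for $t$, tested with $(t',x_{t'})\in U$, gives $v_{t'}-\lambda t'>v_t-\lambda t$. But \eqref{eq:corner} for $t'$, tested with $(t,y_t)\in V$, gives the opposite inequality. So $N$ injects into the countable set of triples.
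\end{proof}

\begin{corollary}\label{cor:power}
Let Assumption~\ref{ass:loj} hold. For $t\notin N$, the function $\partial_tE$ takes a single value on the class $\hat\eta(t)$, and $\D^{\delta_n}(t)$ converges to it. This value equals $\D(t)$ for a.e.~$t$.
\end{corollary}

\begin{proof}
The points of the class and the cluster points of $(\eta^{\delta_n}(t))_n\subset K_0$ are all critical for $E_t$, with energy $e(t)$. This gives the first assertion, by the definition of $N$. By dominated convergence, the a.e.\ limit of $\D^{\delta_n}$ is its weak-$*$ limit.
\end{proof}

\section{Describing energy jumps with actions}\label{sec:actions}

\subsection{The cost of a jump}

\begin{definition}
An \emph{action} is a family of lower semicontinuous functions $c_t\colon\Xx\times\Xx\to[0,\infty)$, $t\in[0,T]$, such that $E_t(x)-E_t(y)\le c_t(x,y)$ for all $t,x,y$. A transition rule is \emph{compatible} with it if equality holds whenever $y=\bar\omega_t(x)$.
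\end{definition}

A \emph{chain} consists of points $y_0,\dots,y_h\in\Xx$ and times $r_1,\dots,r_h\in[0,T]$, with $h\ge1$. Its \emph{cost} is $S\coloneqq\sum_{j=1}^hc_{r_j}(y_{j-1},y_j)$.

\begin{axiomprime}
The transition rule is compatible with an action such that:
\begin{enumerate}[label=(\alph*)]
\item Given $\e,C>0$, $t\in[0,T]$ and a compact set $K\subset\Xx$, there is $\Delta>0$ such that $c_t(y_0,y_h)\le S+\e$ for every chain with points in $K$, times in $[t-\Delta,t+\Delta]$ and cost $S\le C$.
\item For $x,y\in\Crit_t$, $c_t(x,y)=0$ if and only if $x$ and $y$ lie in the same component of $\Crit_t$.
\end{enumerate}
\end{axiomprime}

Taking $h=2$ and $r_1=r_2=t$ in (a), we see that $c_t$ satisfies the triangle inequality. Together with (b), this shows that $\hat c_t(q(t,x),q(t,y))\coloneqq c_t(x,y)$ is well defined.

\begin{lemma}\label{lem:cost}
Axioms~\ref{ax:critical} and~3\/$'$ imply Axioms~\ref{ax:decrease} and~\ref{ax:separate}. They also imply that, whenever $\delta_n\to0$ and \eqref{eq:pair} holds,
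\begin{equation}\label{eq:cost}
c_t(x_1,x_2)=E_t(x_1)-E_t(x_2)=\lim_{n\to\infty}\mu^{\delta_n}((t_1^n,t_2^n]).
\end{equation}
\end{lemma}

\begin{proof}
Axiom~\ref{ax:decrease} holds because $c_t\ge0$, so the bounds of Proposition~\ref{prop:energy} are available. The second equality in \eqref{eq:cost} then follows from \eqref{eq:discrete}, and $x_1,x_2\in\Crit_t$ by \eqref{eq:critical}.

If $(t_1^n,t_2^n]$ contains no update time for infinitely many $n$, then $x_1=x_2$ and the first equality follows from (b). Otherwise, for large $n$ the successive values of $\eta^{\delta_n}$ on $[t_1^n,t_2^n]$, with their update times, form a chain in $K_0$. By compatibility its cost is $\mu^{\delta_n}((t_1^n,t_2^n])$, which is bounded, and its times tend to $t$. Hence (a) and lower semicontinuity give $c_t(x_1,x_2)\le E_t(x_1)-E_t(x_2)$. The reverse inequality holds for every action.

Finally, under \eqref{eq:conv} the limit in \eqref{eq:cost} is at most $\bar\mu([t-\rho,t+\rho])$ for every $\rho>0$, hence at most $\bar\mu(\{t\})$. Thus Axiom~\ref{ax:separate} follows from \eqref{eq:cost} and (b).
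\end{proof}

\begin{corollary}\label{cor:jump}
Under Axioms~\ref{ax:critical} and~3\/$'$, the curve of Theorem~\ref{thm:limit} satisfies
\begin{equation}\label{eq:jump}
\hat E(\hat\eta^-(t))-\hat E(\hat\eta^+(t))=\bar\mu(\{t\})=\hat c_t\big(\hat\eta^-(t),\hat\eta^+(t)\big)\qquad\text{for every }t\in J.
\end{equation}
\end{corollary}

\begin{proof}
The first equality is \eqref{eq:balance} with $s=t$. Choose representatives $(t,x_\pm)\in\G$ of $\hat\eta^\pm(t)$, and write them as limits of $(t_\pm^n,\eta^{\delta_n}(t_\pm^n))$. If $t_+^n\le t_-^n$ along a subsequence, \eqref{eq:cost} would give $E_t(x_+)\ge E_t(x_-)$, contradicting $t\in J$. So $t_-^n<t_+^n$ for large $n$, and \eqref{eq:cost} gives $c_t(x_-,x_+)=E_t(x_-)-E_t(x_+)$.
\end{proof}

\subsection{A covering proof of \texorpdfstring{Axiom~3$'$}{Axiom 3'}}
Let $\Ii$ be $\Z$ or $\R$, and let $\nu$ be, respectively, the counting or the Lebesgue measure. In this subsection, parameter intervals of curves are intervals of $\Ii$.

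\begin{definition}\label{def:curves}
Consider a metric space $(\Pp,d_\Pp)$, a closed embedding $i\colon\Xx\to\Pp$, a continuous function $\Cost\colon[0,T]\times\Pp\to[0,\infty)$, and sets $\Gamma(p,p')$ of \emph{admissible curves} $\gamma\colon[a,b]\to\Pp$, with $a<b$, $\gamma(a)=p$ and $\gamma(b)=p'$, along which each $\Cost_t$ is measurable. Put
\[
\Cc_t(p,p')\coloneqq\inf_{\gamma\in\Gamma(p,p')}\int_{(a,b]}\Cost_t(\gamma)\diff\nu .
\]
An action is \emph{generated by curves} if $c_t(x,y)=\Cc_t(i(x),i(y))$ for some such data, and:
\begin{enumerate}[label=(P\arabic*)]
\item Admissibility is preserved by restriction, concatenation and shift of the parameter.
\item $\{\Cost_t=0\}=i(\Crit_t)$.
\item For $x\ne y$, $c_t(x,y)=0$ if and only if $i(x)$ and $i(y)$ lie in the same connected component of $\{\Cost_t=0\}$.
\item For each compact $Q_0\subset\Pp$ there is a compact $Q\subset\Pp$ such that, for $p,p'\in Q_0$ and all $t$, the infimum defining $\Cc_t(p,p')$ may be restricted to curves with values in $Q$.
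\item For each $t$, each compact $Q\subset\Pp$ and each $\theta>0$ there are $\ell,P_0>0$ such that $\Cc_t(p,p')\le\theta$ whenever $p,p'\in Q\cap\{\Cost_t\le P_0\}$ and $d_\Pp(p,p')\le\ell$.
\end{enumerate}
\end{definition}

In \cite{AFKS} the quantifier on $t$ in (P4) is implicit; the proof of Lemma~4.8 there uses a single compact set for all times, as we do. Admissible curves need not be continuous.

\begin{proposition}\label{prop:curves}
A transition rule compatible with an action generated by curves satisfies Axiom~3\/$'$.
\end{proposition}

\begin{proof}
By (P1), $\Cc_t$ satisfies the triangle inequality. Condition (b) follows from (P2) and (P3) if $x\ne y$, and from (P2) and (P5) if $x=y$.

To prove (a), fix $\e,C,t,K$. Let $Q$ be given by (P4) for $Q_0=i(K)$, and let $Z\coloneqq Q\cap\{\Cost_t=0\}$. The compact set $i^{-1}(Z)\subset\Crit_t$ meets a finite number $k$ of components. By (b) and the triangle inequality, for every $y\in\Xx$ the set
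\[
W_y\coloneqq\{\Cc_t(i(y),z)\mid z\in Z\}\subset[0,\infty)
\]
has at most $k$ elements.

\smallskip\noindent\textbf{Step 1: Choice of $\Delta$.}
Fix $\theta\in(0,1)$ with $4k\theta+\theta(C+1)/(1-\theta)\le\e$, and take $\ell,P_0$ from (P5). By compactness, there is $0<P\le\min\{\theta,P_0\}$ such that every $p\in Q$ with $\Cost_t(p)\le P$ is within distance $\ell$ of some $z\in Z$. We call such points $p$ \emph{cheap}. For them, $\Cc_t(p,z)\le\theta$ and $\Cc_t(z,p)\le\theta$, whence
\begin{equation}\label{eq:cheap}
\dist\big(\Cc_t(i(y),p),W_y\big)\le\theta\qquad\text{if $p$ is cheap and $y\in\Xx$.}
\end{equation}
Choose $\Delta>0$ so that $|\Cost_r-\Cost_t|\le\theta P$ on $Q$ for $|r-t|\le\Delta$. For these $r$,
\begin{equation}\label{eq:expensive}
(1-\theta)\,\Cost_t(p)\le\Cost_r(p)\qquad\text{if $p\in Q$ is not cheap.}
\end{equation}

\smallskip\noindent\textbf{Step 2: The covering.}
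Take a chain as in (a). Concatenating almost optimal curves for its links, we obtain $\gamma\in\Gamma(i(y_0),i(y_h))$, $\gamma\colon[a,b]\to Q$, with
\begin{equation}\label{eq:total}
\int_{(a,b]}\Cost_{r(s)}(\gamma(s))\diff\nu(s)\le S+\theta,
\end{equation}
where $r(s)\coloneqq r_j$ on the $j$-th link. Set $u(a)\coloneqq0$ and $u(s)\coloneqq\Cc_t(i(y_0),\gamma(s))$ for $s>a$, so that $u(b)=c_t(y_0,y_h)$. By (P1), $u$ is finite and
\begin{equation}\label{eq:growth}
u(s')-u(s)\le\int_{(s,s']}\Cost_t(\gamma)\diff\nu,\qquad a\le s\le s'\le b.
\end{equation}
Divide $(a,b]$ into finitely many cells $(s,s']$. If $\Ii=\Z$ we take single points, and if $\Ii=\R$ we take cells with $(s'-s)\max_Q\Cost_t\le\theta$. To each cell we attach the real interval $[u(s),u(s')]$, which is empty if $u(s')<u(s)$. These intervals cover $[0,u(b)]$: a number $v$ in this range lies in the interval of the first cell with $u(s')\ge v$.

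If $\gamma$ takes no cheap value on a cell, then \eqref{eq:expensive} applies throughout that cell. By \eqref{eq:growth} and \eqref{eq:total}, the intervals of all such cells have total length at most $(S+\theta)/(1-\theta)$.

If instead $\gamma(\sigma)$ is cheap for some $\sigma\in(s,s']$, then $\int_{(s,s']}\Cost_t(\gamma)\diff\nu\le\theta$. Indeed, for $\Ii=\R$ this holds on every cell, and for $\Ii=\Z$ the integral is $\Cost_t(\gamma(\sigma))\le P$. By \eqref{eq:growth}, $u(s)\ge u(\sigma)-\theta$ and $u(s')\le u(\sigma)+\theta$. By \eqref{eq:cheap}, the intervals of all such cells therefore lie in $W_{y_0}+[-2\theta,2\theta]$, a set of measure at most $4k\theta$.

Comparing measures and using $S\le C$, we conclude that
\[
c_t(y_0,y_h)=u(b)\le\frac{S+\theta}{1-\theta}+4k\theta\le S+\e.\qedhere
\]
\end{proof}

We can now state the full result, with the items numbered as in \cite{AFKS}.

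\begin{thmcomplete}
Let Assumptions~\ref{ass:space}--\ref{ass:components} hold, and let the transition rule satisfy Axioms~\ref{ax:decrease}--\ref{ax:separate}. Every positive vanishing sequence has a subsequence $(\delta_n)_n$ such that:
\begin{enumerate}
\item $\mu^{\delta_n}\weak^*\bar\mu$ for a non-negative Radon measure $\bar\mu$ on $[0,T]$, and $\D^{\delta_n}\weak^*\D$ in $L^\infty([0,T])$.
\item The maps $q\circ(\mathrm{id}\times\eta^{\delta_n})$ converge pointwise to a curve $\hat\eta\colon[0,T]\to\X$.
\item The limit $\hat\eta^-(t)$ exists for $t\in(0,T]$, and $\hat\eta^+(t)$ exists for $t\in[0,T)$.
\item The energy balance \eqref{eq:balance} holds.
\item $\hat\eta(t)\subset\{t\}\times\Crit_t$ for every $t\in[0,T]$.
\item $\hat\eta$ is continuous at every point outside the countable set $J=\{t\mid\bar\mu(\{t\})>0\}$.
\end{enumerate}
If Assumption~\ref{ass:loj} holds (in particular, if Assumption~6\/$'$ does), then:
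\begin{enumerate}[start=7]
\item For a.e.~$t$ we have $\partial_tE_t(x)=\D(t)$ for all $(t,x)\in\hat\eta(t)$. Thus, for any choice of representatives $(r,x(r))\in\hat\eta(r)$ and all $0\le s\le t\le T$,
\begin{equation}\label{eq:lift}
\hat E(\hat\eta^+(t))-\hat E(\hat\eta^-(s))=\int_s^t\partial_tE_r(x(r))\diff r-\bar\mu([s,t]).
\end{equation}
\end{enumerate}
Axiom~\ref{ax:separate} may be replaced by Axiom~3\/$'$, which holds whenever the rule is compatible with an action generated by curves. In that case, with or without Assumption~\ref{ass:loj}:
\begin{enumerate}[start=8]
\item The jump relations \eqref{eq:jump} hold at every $t\in J$.
\end{enumerate}
Finally, under Assumption~\ref{ass:loj}, with either Axiom~\ref{ax:separate} or Axiom~3\/$'$:
\begin{enumerate}[start=9]
\item The measure $\bar\mu$ is purely atomic, that is, $\bar\mu([0,T]\setminus J)=0$. If Assumption~8 also holds, the integrand in \eqref{eq:lift} is $\partial_t\hat E(\hat\eta(r))$.
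\end{enumerate}
\end{thmcomplete}

\begin{proof}
Item (1) is contained in Proposition~\ref{prop:energy}, items (2)--(6) in Theorem~\ref{thm:limit}, and item (7) in Corollary~\ref{cor:power}. The assertions on Axiom~3$'$ are Lemma~\ref{lem:cost} and Proposition~\ref{prop:curves}, and item (8) is Corollary~\ref{cor:jump}. The first part of item (9) is Proposition~\ref{prop:atomic} below, and the second is the definition of $\partial_t\hat E$.
\end{proof}

\begin{remark}
In \cite{AFKS} the curve $\hat\eta$ is called piecewise continuous, and pure atomicity is also written as $\operatorname{supp}\bar\mu=J$. These expressions must be understood in the sense of items (3), (6) and (9), which is what is proved there, because $J$ need be neither finite nor closed. For an example, let $\Xx=\R$ and $T=1$, and take $\alpha\in C_c^\infty((1,2))$ with $\alpha=2$ on $[\frac54,\frac74]$. Put $E_0(x)\coloneqq x^2/2$ and
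\[
E_t(x)\coloneqq\tfrac12x^2+4^{-k}\alpha(\tau)\cos z,\qquad\text{where }\tau=2^kt\in(1,2],\quad z=2^kx+12\tau-18,\quad k=1,2,\dots
\]
Here $\partial_tE=O(t)$, $\partial_xE$ is Lipschitz in $(t,x)$, and each $E_t$ is analytic with finitely many critical points; all the assumptions, including those in Remark~\ref{rmk:others}, are satisfied. For $\tau\in[\frac54,\frac74]$, criticality reads $z-2\sin z=12\tau-18$. A continuous solution $z(\tau)$ would be injective, and hence would increase from a value $\le-1$ to a value $\ge1$. This is impossible, since $z-2\sin z$ decreases near $0$. So $J$ meets every interval $(2^{-k},2^{1-k})$, whereas $0\notin J$ because $E_0$ has only one critical point.
\end{remark}

\appendix

\section{Atomicity of the measure in the energy balance}\label{app:atomic}

\begin{proposition}\label{prop:atomic}
In the setting of Theorem~\ref{thm:limit}, let Assumption~\ref{ass:loj} hold. Then $\bar\mu([0,T]\setminus J)=0$.
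\end{proposition}

\begin{proof}
For each $s$ choose a representative $(s,x(s))\in\G$ of $\hat\eta(s)$, so that $E_s(x(s))=e(s)$. By Corollary~\ref{cor:power}, we may assume that $\D(s)=\partial_tE_s(x(s))$ for every $s$.

Fix $t\in[0,T)\setminus(J\cup N)$. Any sequence $s_j\downarrow t$ has a subsequence along which $x(s_j)$ converges to some $y\in\Crit_t$. We have $E_t(y)=e(t)$ because $t\notin J$, and hence $\partial_tE_t(y)=\D(t)$ because $t\notin N$. Along this subsequence $\D(s_j)\to\D(t)$ and, by Lemma~\ref{lem:onesided} at $(t,y)$,
\[
e(s_j)-e(t)\ge\D(t)(s_j-t)-o(s_j-t).
\]
As the sequence was arbitrary, both relations hold for $s\downarrow t$. Then \eqref{eq:scalar} gives
\[
\bar\mu((t,s))\le m(s)-m(t)=\int_t^s\D(r)\diff r-\big(e(s)-e(t)\big)\le o(s-t).
\]
Consequently the continuous non-decreasing function $g(t)\coloneqq\bar\mu([0,t]\setminus J)$, with $g(0)=0$, has zero right derivative outside a countable set.

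It is classical that such a function vanishes, and we recall the reason. Suppose that $g(T)>\e T$ for some $\e>0$. For each $v\in(0,g(T)-\e T)$, let $t_v<T$ be the last instant at which $g(t)-\e t=v$. Then $g(s)-g(t_v)>\e(s-t_v)$ for all $s>t_v$. The instants $t_v$ are distinct, hence uncountably many, which is a contradiction. Therefore $g(T)=0$.
\end{proof}

\end{document}
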